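# Almost Sure Expansion of Extended Stochastic Complexity for Singular and Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Gotoh, Matsushima and Hirasawa determined the extended stochastic complexity (ESC) almost surely within $o(1)$ for a twice differentiable loss with one nondegenerate interior optimum. We prove an almost sure formula with error $O(n^{-\delta})$. It covers analytic losses of relatively finite variance with arbitrary singular optimal sets, as well as nondifferentiable losses such as the absolute loss. The formula contains a random polynomial in $\log n$, whose leading term gives Watanabe's formula. We show that Watanabe's formula holds almost surely below an explicit critical learning rate and fails above it. It can fail almost surely even for the ordinary stochastic complexity of a correctly specified Gaussian model. Finally, under an information equality, and for a wide class of Bayes codes, we give an exact series test for how low ESC falls infinitely often.

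**key words:** *extended stochastic complexity, singular models, almost sure expansion, law of the iterated logarithm, integral test*

## 1. Introduction

Yamanishi [1] extended Rissanen's stochastic complexity (SC) from the logarithmic loss to general losses. Gotoh, Matsushima and Hirasawa [2] evaluated this quantity within $o(1)$, almost surely and in mean. Their argument rests on asymptotic normality, and needs a smooth loss, a unique interior optimum and a positive definite Hessian. Miller [3] later gave general conditions for the almost sure Laplace approximation, again around one nondegenerate optimum. For nonsmooth losses, Chernozhukov and Hong [4] proved asymptotic normality in probability.

Asymptotic normality fails for singular classes, such as neural networks with redundant units. Watanabe [5], [6] showed by resolution of singularities that $(k/2)\log n$ is then replaced by $\Lambda\log n-(m-1)\log\log n$. He identified the remaining term up to an error that vanishes in probability.

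The closest almost sure results we know concern the scale $\log\log n$. Gassiat and van Handel [7] found the iterated logarithm behaviour of maximized likelihood ratios in nonregular models. Jin [8] combined resolution with the compact law of the iterated logarithm to bound marginal likelihoods up to powers of $\log n$. We borrow the use of that law from these two papers.

This paper gives three improvements.

1. We obtain an almost sure formula with polynomially small error for singular and for nonsmooth losses (Theorem 1).
2. We determine the exact fluctuations of ESC on the scale $\log\log n$ (Theorem 2). From them we find the critical learning rate above which Watanabe's formula is almost surely false (Theorem 3).
3. We prove a Kolmogorov–Erdős test for ESC in which the series depends on the model only through $\Lambda$ (Theorem 4). For SC the test needs no differentiability.

## 2. Preliminaries

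### 2.1 Extended Stochastic Complexity

Let $Z,Z_1,Z_2,\dots$ be i.i.d. with law $P^*$ and expectation $E^*$. Let $L(z:\theta)$ be a jointly measurable loss, $\Pi$ a prior on $\Theta\subset\mathbb R^k$, and $\lambda>0$ the learning rate. ESC is

$$ESC(Z^n)=-\frac1\lambda\log\int\exp\Big(-\lambda\sum_{t=1}^nL(Z_t:\theta)\Big)\Pi(d\theta).$$

SC is the case of the logarithmic loss with $\lambda=1$. Fix a minimizer $\theta^*$ of the expected loss, and let $\hat\theta$ minimize the empirical loss. Put

$$\ell(z,\theta)=L(z:\theta)-L(z:\theta^*),\qquad K(\theta)=E^*\ell(Z,\theta),\qquad L_n^*=\sum_{t=1}^nL(Z_t:\theta^*).$$

Then

$$ESC(Z^n)=L_n^*-\frac1\lambda\log W_n,\qquad W_n=\int e^{-\lambda\sum_t\ell(Z_t,\theta)}\,\Pi(d\theta).\tag{1}$$

We write $\tau_n=\log\log n$ and $x_+=\max(x,0)$. The letters $C,c_0,\delta$ denote positive constants that may change from line to line. The constant implied in an almost sure $O(\cdot)$ may depend on the sample path.

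### 2.2 Empirical Processes

Let $U$ be a finite disjoint union of compact subsets of $\mathbb R^k$, with distances taken within each piece. Let $\|\cdot\|$ be the supremum norm on $C(U)$. Let $s(Z,\cdot)$ be a centred random element of $C(U)$ such that, for some $\gamma\in(0,1]$ and all $u\in U$, $\eta>0$,

$$E^*\|s(Z,\cdot)\|^{2+2\gamma}<\infty,\qquad E^*\sup_{|u'-u|\le\eta}|s(Z,u')-s(Z,u)|^2\le C\eta^{2\gamma}.\tag{2}$$

Define

$$\xi_n=\frac1{\sqrt n}\sum_{t=1}^ns(Z_t,\cdot),\qquad\zeta_n=\frac{\xi_n}{\sqrt{2\tau_n}},\qquad\mathcal K=\{E^*[f(Z)s(Z,\cdot)]:E^*f^2\le1\}.$$

**Lemma 1:** Under (2), the following hold.

(1) $\xi_n$ converges in law in $C(U)$ to a Gaussian process $\xi_\infty$, and $\sup_nE^*\|\xi_n\|^{2+2\gamma}<\infty$.

(2) Almost surely, $(\zeta_n)$ is relatively compact and its set of limit points is the compact convex set $\mathcal K$.

(3) For each $a>0$ there is $\delta>0$ such that $\sup_{|u-u'|\le n^{-a}}|\xi_n(u)-\xi_n(u')|=O(n^{-\delta})$, a.s.

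(Proof) By (2), the $L^2$ bracketing numbers $N_{[\,]}(x)$ of $\{s(\cdot,u)\}$, and of its class of differences, are polynomial in $1/x$. Part (1) is then the bracketing central limit theorem [9, Theorem 19.5] together with the moment bounds [10, Theorems 2.14.2 and 2.14.5]. A square integrable Banach-valued variable that satisfies the central limit theorem also satisfies the compact law of the iterated logarithm [11, Chapters 8 and 10]. This is part (2).

For part (3) we use [9, Lemma 19.34]. For a class with envelope $F$ and $L^2$ norms below $\sigma$, it bounds the expected supremum of the empirical process by a constant times

$$\int_0^\sigma\sqrt{1\vee\log N_{[\,]}(x)}\,dx+\sqrt n\,E^*\Big[F;\ F>\frac{\sqrt n\,\sigma}{\sqrt{1\vee\log N_{[\,]}(\sigma)}}\Big].$$

Apply it to the differences with $|u-u'|\le(n/2)^{-a}$, taking $F=2\|s\|$ and $\sigma=n^{-a'}$ with $a'>0$ small. By (2), both terms are bounded by a negative power of $n$.

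For a seminorm $G$ with $E^*G(\xi_1)<\infty$, the sequence $G(\sqrt n\xi_n)$ is a submartingale. Doob's inequality gives

$$P^*\Big\{\max_{2^{j-1}<n\le2^j}G(\xi_n)>x\Big\}\le\sqrt2\,E^*G(\xi_{2^j})/x.\tag{3}$$

Part (3) now follows from the Borel–Cantelli lemma. □

## 3. Main Results: Almost Sure Analysis of ESC

Our condition is a Hölder version of Watanabe's standard form [5]. We write $u^q=\prod_iu_i^{q_i}$ and $du/u=\prod_idu_i/u_i$.

**Condition 1:** There are a set $U$ and a continuous map $g$ from $U$ onto $\Theta$ with the following properties. The set $U$ is the disjoint union of finitely many cubes $[0,1]^k$ and a compact, possibly empty, set $U_0\subset\mathbb R^k$. We write $K(u)$ for $K(g(u))$.

(1) On each cube, $K(u)=c(u)u^q$, where $q\in[0,\infty)^k$ and $c$ is positive and $\gamma$-Hölder. On $U_0$, $K$ is continuous and positive.

(2) $\Pi$ is the image under $g$ of a measure $\Pi_U$. On each cube, $\Pi_U(du)=b(u)u^r\,du/u$, where $r\in(0,\infty)^k$, $b\ge0$ is $\gamma$-Hölder, and $b(0)>0$.

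(3) Almost surely, $\ell(Z,g(u))=K(u)-\sqrt{K(u)}\,s(Z,u)$ for all $u$, with $s$ as in Sect. 2.2.

The data $q,r,b,c$ may depend on the cube. Appendix D verifies Condition 1 for the next two examples.

**Example 1 (singular analytic losses):** Let $O\subset\mathbb R^k$ be open and connected. Let $\Theta\subset O$ be the compact closure of $\{\varphi_1>0,\dots,\varphi_l>0\}$, with each $\varphi_i$ analytic on $O$. Let the prior density be $|\pi_1|\pi_2$, with $\pi_1$ analytic and $\pi_2$ smooth and positive on $O$. Assume that

- $\ell(z,\cdot)$ is continuous;
- $\theta\mapsto\ell(\cdot,\theta)$ is analytic from $O$ into $L^p(P^*)$ for some $p>2$;
- $K\not\equiv0$, and $E^*\ell^2\le CK$ on $\Theta$ (relatively finite variance).

The optimal set may have positive dimension, be singular, or meet the boundary. The prior density may vanish on it. □

**Example 2 (nonsmooth losses):** Let $\Theta$ be compact, and let $\theta^*$ be unique and interior. Let the prior density $\pi$ be Hölder and positive near $\theta^*$. Suppose that $L(z:\cdot)$ is Lipschitz, with a constant in $L^p(P^*)$ for some $p>2$. With $w=\theta-\theta^*$, suppose that

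$$\lambda K(\theta)=\tfrac12w^TI^*w+O(|w|^{2+a}),\qquad\|\ell(\cdot,\theta)-w^T\dot\ell\|_{L^2}=O(|w|^{1+a})$$

for some $a>0$, positive definite $I^*$ and vector function $\dot\ell$.

These two expansions hold for the absolute loss $|Y-\theta^TX|$ if $X$ is bounded, the conditional density $p^*(y|x)$ is uniformly bounded and uniformly Hölder in $y$, and $E^*[p^*(\theta^{*T}X|X)XX^T]$ is positive definite. □

We now define the terms of the expansion. Let $\Lambda$ be the minimum of $r_i/q_i$ over all cubes and all $i$ with $q_i>0$. In each cube let $\mathcal C=\{i:r_i=\Lambda q_i\}$, and let $m$ be the largest size of $\mathcal C$. In Example 1, $\Lambda$ and $m$ are the real log canonical threshold and its multiplicity.

For $J\subseteq\mathcal C$, let $u_{(J)}$ be $u$ with the coordinates in $J$ set to zero. For $\xi\in C(U)$ and $I\subseteq\mathcal C$, put

$$F(t,u)=b(u)\,t^\Lambda\exp\big(-\lambda c(u)t+\lambda\sqrt{c(u)t}\,\xi(u)\big),$$

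$$D_IF(t,u)=\sum_{I\subseteq J\subseteq\mathcal C}(-1)^{|J\setminus I|}F(t,u_{(J)}).$$

The function $D_IF$ depends on $u$ only through $v=(u_i)_{i\notin I}$. Let $\nu_I(dv)=v^{r-\Lambda q}dv/v$, which is a unit mass if no coordinate remains. Define the polynomial

$$\Psi(x,\xi)=\sum_{\text{cubes}}\ \sum_{\emptyset\ne I\subseteq\mathcal C}\frac{1}{(|I|-1)!\prod_{i\in I}q_i}\int\!\!\int_0^\infty D_IF(t,v)\Big(x+\log\frac{v^q}t\Big)^{|I|-1}\frac{dt}t\,\nu_I(dv),\tag{4}$$

and write it as $\sum_{j=1}^mA_j(\xi)x^{j-1}$.

Let $S_0=\{u:K(u)=0\}$. For $1\le j\le m$, let $S_j$ be the set of points of the cubes at which $b>0$ and at least $j$ coordinates in $\mathcal C$ vanish. Thus $S_0\supseteq S_1\supseteq\dots\supseteq S_m\neq\emptyset$. Put

$$\Phi_j(\xi)=\tfrac12\sup_{u\in S_j}\xi(u)_+^2.$$

The leading coefficient of $\Psi$ is

$$A_m(\xi)=\int\phi(\xi(u))\,\mu(du),\qquad\phi(x)=\int_0^\infty t^{\Lambda-1}e^{-\lambda t+\lambda\sqrt t\,x}dt.\tag{5}$$

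Here $\mu$ is the sum, over the cubes with $|\mathcal C|=m$, of the measures $b\,c^{-\Lambda}\nu_{\mathcal C}/((m-1)!\prod_{i\in\mathcal C}q_i)$ on the faces $\{u_i=0,\ i\in\mathcal C\}$. It is finite, is carried by $S_m$, and charges every neighbourhood of every point of $S_m$.

**Theorem 1:** Under Condition 1, the integrals in (4) converge absolutely at $\xi=\xi_n$ almost surely. There is $\delta>0$ such that

$$ESC(Z^n)=L_n^*+\frac\Lambda\lambda\log n-\frac1\lambda\log\Psi(\log n,\xi_n)+O(n^{-\delta}),\quad a.s.,\tag{6}$$

$$L_n^*=\sum_{t=1}^nL(Z_t:\hat\theta)+\frac12\Phi_0(\xi_n)+O(n^{-\delta}),\quad a.s.\tag{7}$$

(Proof) See Appendix A. □

At a nondegenerate optimum the two random terms cancel. This gives the formula of [2, Theorem 3] for nondifferentiable losses, with a rate.

**Corollary 1:** In Example 2,

$$ESC(Z^n)=\sum_{t=1}^nL(Z_t:\hat\theta)+\frac k{2\lambda}\log\frac n{2\pi}+\frac1\lambda\log\frac{\sqrt{\det I^*}}{\pi(\theta^*)}+O(n^{-\delta}),\quad a.s.$$

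(Proof) The cubes of Appendix D are polar coordinates $w=u_1\omega$, with $\Lambda=k/2$ and $m=1$. Put $Y_n=-\lambda n^{-1/2}\sum_t\dot\ell(Z_t)$. On $u_1=0$ we have $\lambda c=\omega^TI^*\omega/2$ and $\lambda\sqrt c\,\xi_n=\omega^TY_n$. The substitution $w=\sqrt t\,\omega$ in (4) gives

$$\Psi=\pi(\theta^*)\int_{\mathbb R^k}e^{-w^TI^*w/2+w^TY_n}dw=\frac{\pi(\theta^*)(2\pi)^{k/2}}{\sqrt{\det I^*}}\,e^{Y_n^T(I^*)^{-1}Y_n/2}.$$

Maximizing over $\omega$ gives $\lambda\Phi_0(\xi_n)=Y_n^T(I^*)^{-1}Y_n$. Insert both identities into (6) and (7). □

For fixed $\xi$ the top term of $\Psi$ dominates. Along a sample path, however, each coefficient fluctuates by powers of $\log n$, so a lower term can overtake it. Put

$$\Gamma(\zeta)=\max_{1\le j\le m}\{j-1+\lambda\Phi_j(\zeta)\},\qquad\sigma_j^2=\sup_{u\in S_j}E^*s(Z,u)^2.$$

**Theorem 2:** Under Condition 1,

$$ESC(Z^n)=L_n^*+\frac1\lambda\big\{\Lambda\log n-(\Gamma(\zeta_n)+o(1))\log\log n\big\},\quad a.s.\tag{8}$$

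Almost surely, the limit points of $\Gamma(\zeta_n)$ form the interval

$$\Big[m-1,\ \max_{1\le j\le m}\Big(j-1+\frac{\lambda\sigma_j^2}2\Big)\Big].$$

(Proof) See Appendix B. □

Define the error $\mathcal E_n$ of Watanabe's formula by

$$ESC(Z^n)=L_n^*+\frac1\lambda\big\{\Lambda\log n-(m-1)\log\log n-\log A_m(\xi_n)-\mathcal E_n\big\}.\tag{9}$$

Put

$$d_j=\max_{\zeta\in\mathcal K}\{\Phi_j(\zeta)-\Phi_m(\zeta)\},\qquad\lambda_c=\min_{1\le j<m}\frac{m-j}{d_j}\in(0,\infty],$$

with $\lambda_c=\infty$ if $m=1$. These constants do not depend on $\lambda$.

**Theorem 3:** Assume Condition 1.

(1) If $\lambda<\lambda_c$, then $\mathcal E_n=O((\log n)^{-\delta})$ a.s. for some $\delta>0$.

(2) If $\lambda>\lambda_c$, then

$$\limsup_{n\to\infty}\frac{\mathcal E_n}{\log\log n}=\max_{1\le j<m}\{\lambda d_j-(m-j)\}>0,\quad a.s.$$

(3) For every $\lambda$, $E^*|\mathcal E_n|\to0$. If $L(Z:\theta^*)$ is integrable, then

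$$E^*ESC(Z^n)=nE^*L(Z:\theta^*)+\frac1\lambda\big\{\Lambda\log n-(m-1)\log\log n-E\log A_m(\xi_\infty)\big\}+o(1).$$

(Proof) See Appendix B. □

For analytic models, part (3) is essentially Watanabe's theorem [5]. The next example shows that its almost sure counterpart can fail for SC itself.

**Example 3:** Let $Z\sim N(0,I_2)$. Take the logarithmic loss of the model

$$N\big(\theta_1\theta_2\,e(\theta_2),\,I_2\big),\qquad e(x)=\big(\cos\tfrac{\pi x}2,\ \sin\tfrac{\pi x}2\big),$$

with the uniform prior on $[0,1]^2$. Condition 1 holds with one cube, $K=u_1^2u_2^2/2$ and $s=\sqrt2\,e(u_2)^Tz$. Thus $\Lambda=1/2$, $m=2$ and $S_2=\{0\}$.

The elements of $\mathcal K$ are $\sqrt2\,e(u_2)^Tf$ with $|f|\le1$. So $\Phi_1\le1$ on $\mathcal K$, while $f=(0,1)$ gives $\Phi_1=1$ and $\Phi_2=0$. Hence $\lambda_c=1$. Appendix D shows that $\limsup_n\mathcal E_n=\infty$ a.s. already at $\lambda=1$. □

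Our last theorem refines the lower envelope of ESC to an exact test. For SC it holds under a purely metric condition.

**Condition 2:** The loss is logarithmic, $\lambda=1$, and $P^*$ belongs to the model. The set $\Theta$ may be any measurable space. Let $p_\theta$ be the density of $Z$ under $\theta$, with any covariate given its true law, and let $h(\theta)^2=\int(\sqrt{p_\theta}-\sqrt{p^*})^2$.

(1) For some real numbers $\Lambda>0$ and $m$, $\Pi\{h^2\le\epsilon\}\asymp\epsilon^\Lambda(\log1/\epsilon)^{m-1}$ as $\epsilon\to0$.

(2) There is $N_0$ such that, for every $\epsilon>0$, the set $\{\epsilon<h^2\le2\epsilon\}$ splits into at most $N_0$ measurable sets of Hellinger diameter at most $\sqrt\epsilon/2$.

(3) There is a set $\Theta_1$ such that (1) remains true for $\Pi$ restricted to $\Theta_1$. On $\Theta_1$ we have $P_\theta\ll P^*$ and $E^*(p_\theta/p^*)^{1+\alpha}\le1+Bh(\theta)^2$, for fixed $\alpha,B>0$.

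For instance, Condition 2 holds with $\Lambda=m=1$ for the uniform laws on $[0,\theta]$, with $\theta^*=1$, a uniform prior on $[1/2,2]$ and $\Theta_1=[1/2,1]$.

**Theorem 4:** Assume either

(a) Condition 1 and the information equality $\lambda E^*s(Z,u)^2=2$ on $S_0$, or

(b) Condition 2.

Let $\psi_n>0$ be nondecreasing with $\psi_n\to\infty$. Then the event

$$ESC(Z^n)\le L_n^*+\frac1\lambda\big\{\Lambda\log n-(m-1)\log\log n-\psi_n\big\}\quad\text{for infinitely many }n$$

has probability $0$ if the series

$$\sum_n\frac{\psi_n^\Lambda\,e^{-\psi_n}}n\tag{10}$$

converges, and probability $1$ if it diverges.

(Proof) See Appendix C. □

In particular, the inequality

$$\lambda\{ESC(Z^n)-L_n^*\}\le\Lambda\log n-m\log\log n-\beta\log\log\log n$$

holds infinitely often, almost surely, if and only if $\beta\le\Lambda+1$.

## 4. Discussion

In [2], the difference between ESC and the minimum empirical loss is deterministic up to $o(1)$. No such formula can hold under Condition 1 in general. In Example 3 with $\lambda=1$, (7) and (8) show that

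$$\frac{ESC(Z^n)-\sum_tL(Z_t:\hat\theta)-\frac12\log n}{\log\log n}$$

has every point of $[-1,0]$ as a limit point. Theorem 3 shows further that the lower coefficients of $\Psi$ cannot be dropped. Their effect on expectations is much smaller. Kariya [12] computes corrections of order $1/\log n$ to expected posterior quantities in particular models with $m=2$.

The information equality says that $\lambda\operatorname{Var}\ell/(2K)\to1$ as $K\to0$. In Example 2 it is $J^*=I^*$, where $J^*=\lambda^2E^*\dot\ell\dot\ell^T$ as in [2].

Under Condition 1 it also holds for the quadratic loss with $\lambda=1/(2\sigma^2)$, provided that the class contains the regression function and the noise has constant conditional variance $\sigma^2>0$. Indeed, if $\Delta(X)$ is the deviation from the regression function, then $K=E^*\Delta^2$ and $E^*[\ell^2|X]=\Delta^4+4\sigma^2\Delta^2$. The latter is at most $K$ times a fixed integrable function, so $E^*\Delta^4=o(K)$ by dominated convergence. The noise need not be Gaussian.

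For a normal mean, Theorem 4 reduces to the classical Kolmogorov–Erdős test [13]. The link between that test and mixture martingales goes back to Robbins and Siegmund [14], and is developed in [15]. Theorem 4 shows that the exponent $1/2$ of the classical test becomes $\Lambda$ in general.

The results have some limits. Condition 1 asks for Hölder moduli and more than two moments, so it omits the borderline cases of [2] that have only a continuous Hessian and a finite variance. It also retains relatively finite variance. At $\lambda=\lambda_c$ we have only an example, and we do not treat individual sequences.

## 5. Conclusion

We have extended the almost sure formula for ESC to singular and nonsmooth losses, with error $O(n^{-\delta})$. The constant of the regular theory is replaced by a random polynomial in $\log n$. Its leading term always suffices in mean, suffices almost surely for $\lambda<\lambda_c$, and does not suffice for $\lambda>\lambda_c$. Under the information equality, and for Bayes codes satisfying Condition 2, the lower envelope is given exactly by the series (10).

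## References

[1] K. Yamanishi, "A decision-theoretic extension of stochastic complexity and its applications to learning," IEEE Trans. Inf. Theory, vol.44, pp.1424–1439, 1998.

[2] M. Gotoh, T. Matsushima, and S. Hirasawa, "Almost sure and mean convergence of extended stochastic complexity," IEICE Trans. Fundamentals, vol.E82-A, 1999.

[3] J.W. Miller, "Asymptotic normality, concentration, and coverage of generalized posteriors," J. Mach. Learn. Res., vol.22, 2021.

[4] V. Chernozhukov and H. Hong, "An MCMC approach to classical estimation," J. Econometrics, vol.115, pp.293–346, 2003.

[5] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge Univ. Press, 2009.

[6] S. Watanabe, "Asymptotic learning curve and renormalizable condition in statistical learning theory," J. Phys. Conf. Ser., vol.233, 012014, 2010.

[7] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," IEEE Trans. Inf. Theory, vol.59, pp.1115–1128, 2013.

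[8] D.J. Jin, "Singular equilibrium and selection of narratives," arXiv:2610.11615.

[9] A.W. van der Vaart, Asymptotic Statistics, Cambridge Univ. Press, 1998.

[10] A.W. van der Vaart and J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[11] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[12] N. Kariya, "Resolving structure in singular Bayesian learning: Sample insertion, thermodynamic geometry, and higher-order response," arXiv:2612.41807.

[13] W. Feller, "The law of the iterated logarithm for identically distributed random variables," Ann. Math., vol.47, pp.631–638, 1946.

[14] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," Ann. Math. Statist., vol.41, pp.1410–1429, 1970.

[15] T. Sasai, K. Miyabe, and A. Takemura, "Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: A game-theoretic approach," arXiv:1504.06398.

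[16] S. Walker, "New approaches to Bayesian consistency," Ann. Statist., vol.32, pp.2028–2043, 2004.

[17] S. Kochen and C. Stone, "A note on the Borel–Cantelli lemma," Illinois J. Math., vol.8, pp.248–251, 1964.

## Appendix A: Proof of Theorem 1

For real $n\ge1$ and $\xi\in C(U)$, let

$$W(n,\xi)=\int_Ue^{-\lambda nK+\lambda\sqrt{nK}\,\xi}\,d\Pi_U.$$

Then $W_n=W(n,\xi_n)$. We expand this integral by subtracting values on the coordinate faces, which is the classical way to regularize monomial integrals. Since $\xi_n$ need not be differentiable, we control the remainder by an integral seminorm.

Fix a cube and $I\subsetneq\mathcal C$. Given $v$, let $i$ be the first index in $\mathcal C\setminus I$ that minimizes $v_i$, and put

$$\underline v=v_i,\qquad\Delta_I\xi(v)=\sum_{I\subseteq J\subseteq\mathcal C\setminus\{i\}}|\xi(u_{(J)})-\xi(u_{(J\cup\{i\})})|.$$

For $I=\mathcal C$, put $\underline v=1$ and $\Delta_I\xi=0$. Write $[v]$ for the product of the coordinates of $v$.

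Fix $\epsilon>0$ smaller than $\gamma/k$ and than every positive number $r_i-\Lambda q_i$. Since $\underline v^\gamma\le\prod_{i\in\mathcal C\setminus I}v_i^{\gamma/k}$, we have

$$\int\underline v^\gamma[v]^{-\epsilon}\nu_I(dv)<\infty.\tag{A.1}$$

Define the seminorm

$$N(\xi)=\sum_{\text{cubes}}\sum_{I\subseteq\mathcal C}\int\Delta_I\xi(v)\,[v]^{-\epsilon}\nu_I(dv).$$

**Lemma 2:** If $N(\xi)<\infty$, the integrals in (4) converge absolutely, and

$$|n^\Lambda W(n,\xi)-\Psi(\log n,\xi)|\le Cn^{-\delta}(1+N(\xi))e^{\lambda\|\xi\|^2},$$

where $C$ and $\delta$ do not depend on $n$ or $\xi$.

(Proof) Pair $J$ with $J\cup\{i\}$ in $D_IF$ and apply the mean value theorem in the variables $(b,c,\xi)$. Using $\sqrt{ct}\,|\xi|\le(ct+\xi^2)/2$, we get

$$|D_IF(t,v)|\le Ce^{\lambda\|\xi\|^2}t^\Lambda e^{-c_0t}\big(\underline v^\gamma+\Delta_I\xi(v)\big).\tag{A.2}$$

For $I=\mathcal C$ this bound is immediate. Absolute convergence follows from (A.1) and (A.2).

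The contribution of $U_0$ to $W(n,\xi)$ is at most $e^{-c_0n+\lambda\|\xi\|^2/2}$. Inclusion–exclusion gives $F=\sum_{I\subseteq\mathcal C}D_IF$, so a cube contributes to $n^\Lambda W(n,\xi)$ the amount

$$\sum_{I\subseteq\mathcal C}\int D_IF(nu^q,u)\,u^{r-\Lambda q}\frac{du}u.$$

Choose $\delta$ with $\delta q_i\le\epsilon$ for all $i$. For $I=\emptyset$, use (A.2) and $t^\Lambda e^{-c_0t}\le Ct^{-\delta}$ at $t=nu^q$. Since $t^{-\delta}\le n^{-\delta}[u]^{-\epsilon}$, this term is within the stated error.

For $|I|=j\ge1$, changing variables to $-q_i\log u_i$ gives

$$\int_{[0,1]^I}G\Big(T\prod_{i\in I}u_i^{q_i}\Big)\prod_{i\in I}\frac{du_i}{u_i}=\frac1{(j-1)!\prod_{i\in I}q_i}\int_0^TG(t)\Big(\log\frac Tt\Big)^{j-1}\frac{dt}t.\tag{A.3}$$

Take $T=nv^q$ and $G=D_IF(\cdot,v)$. The result is the $I$-term of (4), with the inner integral stopped at $T$. For $t>T$,

$$|\log(T/t)|^{j-1}\le C(t/T)^\delta\le Ct^\delta n^{-\delta}[v]^{-\epsilon}.$$

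By (A.1) and (A.2), the missing part is also within the stated error. □

At $\xi=0$, Lemma 2 gives

$$W(n,0)\sim A_m(0)\,n^{-\Lambda}(\log n)^{m-1}.\tag{A.4}$$

We also have $e^{-\lambda\|\xi\|^2/2}W(3n/2,0)\le W(n,\xi)\le e^{\lambda\|\xi\|^2/2}W(n/2,0)$, and the same estimate applies to (5). Hence, for $n\ge3$,

$$|\log W(n,\xi)+\Lambda\log n-(m-1)\tau_n|+|\log A_m(\xi)|\le C+\lambda\|\xi\|^2.\tag{A.5}$$

**Proof of (6).** By (2), $E^*|\xi_n(u)-\xi_n(u')|\le C|u-u'|^\gamma$. So $\sup_nE^*N(\xi_n)<\infty$ by (A.1). Inequality (3) and the Borel–Cantelli lemma give $N(\xi_n)=O(\log^2n)$ a.s. Lemma 1 gives $\|\xi_n\|^2=O(\tau_n)$ a.s.

The error in Lemma 2 is therefore almost surely bounded by a negative power of $n$. By (A.5), $n^\Lambda W_n\ge(\log n)^{-C}$ for large $n$. Thus $\Psi(\log n,\xi_n)=n^\Lambda W_n(1+O(n^{-\delta}))$, and (6) follows from (1).

**Proof of (7).** Put $|q|=\sum_iq_i$. If $K(u)$ is small, then $u$ lies in a cube with $q\neq0$, and

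$$\operatorname{dist}(u,S_0)\le\min_{i:q_i>0}u_i\le CK(u)^{1/|q|}.\tag{A.6}$$

We have

$$L_n^*-\sum_tL(Z_t:\hat\theta)=\max_u\{-nK(u)+\sqrt{nK(u)}\,\xi_n(u)\}\ge0.$$

A maximizer $u$ satisfies $nK(u)\le\|\xi_n\|^2$. By (A.6), it eventually lies within $n^{-a}$ of $S_0$, for a fixed $a>0$. The maximum is at most $\xi_n(u)_+^2/4$, so Lemma 1(3) gives the upper bound in (7).

For the lower bound, let $u^0$ maximize $\xi_n$ on $S_0$. We may assume $\xi_n(u^0)>0$. With $\mathbf 1=(1,\dots,1)$, we have $K(u^0+\eta(\mathbf 1-u^0))\ge c_0\eta^{|q|}$. By continuity, and for a suitable fixed $a>0$, some $u$ within $n^{-a}$ of $u^0$ satisfies $\sqrt{nK(u)}=\xi_n(u^0)/2$. Evaluate at this $u$ and use Lemma 1(3). □

## Appendix B: Proofs of Theorems 2 and 3

Fix a sample path on which the conclusions of Lemma 1 and Appendix A hold.

**Step 1: upper bounds for the coefficients.** We show that, for large $n$,

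$$|A_j(\xi_n)|\le\tau_n^C\exp\{\lambda\tau_n\Phi_j(\zeta_n)\}.\tag{B.1}$$

By (4), $A_j$ is a fixed linear combination of integrals

$$\iint D_IF(t,v)\,\{\log(v^q/t)\}^{|I|-j}\,\frac{dt}t\,\nu_I(dv),\qquad|I|\ge j.$$

Put $\eta_n=e^{-\tau_n^2}$. On $\{\underline v<\eta_n\}$ we have

$$(1+|\log v^q|)^k\le C[v]^{-\epsilon/2}\le C\eta_n^{\epsilon/2}[v]^{-\epsilon}.$$

By (A.2), this region contributes at most $C\eta_n^{\epsilon/2}(1+N(\xi_n))e^{\lambda\|\xi_n\|^2}=o(1)$.

On $\{\underline v\ge\eta_n\}$, the $\nu_I$-integral of $(1+|\log v^q|)^k$ is at most a power of $\tau_n$. Each term $F(t,u_{(J)})$ of $D_IF$ either vanishes or has $u_{(J)}\in S_j$. Completing the square gives

$$\int_0^\infty t^{\Lambda-1}(1+|\log t|)^ke^{-\lambda t+\lambda\sqrt t\,x}dt\le C(1+x_+)^Ce^{\lambda x_+^2/4}.$$

On $S_j$ we have $(\xi_n)_+^2/4\le\tau_n\Phi_j(\zeta_n)$. This proves (B.1). With Theorem 1 it gives

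$$\log(n^\Lambda W_n)\le(\Gamma(\zeta_n)+o(1))\tau_n.$$

**Step 2: the matching lower bound.** By relative compactness, it suffices to work along a subsequence on which $\zeta_n\to\zeta$ uniformly. Fix $1\le j\le m$, $u^0\in S_j$ and a small $\eta>0$. Let $I\subseteq\mathcal C$ consist of $j$ coordinates that vanish at $u^0$.

Choose a box $Q=[0,\beta]^I\times Q'$ near $u^0$, where $Q'$ has positive volume and its coordinates are bounded away from zero. Take it so that, on $Q$,

$$b\ge b(u^0)/2,\qquad|c-c(u^0)|\le\eta,\qquad|\zeta-\zeta(u^0)|\le\eta.$$

Put $T_n=1+\tau_n\zeta(u^0)_+^2/(2c(u^0))$. By (A.3), after rescaling by $\beta$, the set

$$\{u\in Q:T_n\le nu^q\le(1+\eta)T_n\}$$

has $\Pi_U$-measure at least $c_0n^{-\Lambda}(\log n)^{j-1}$ for large $n$. On this set,

$$-nK+\sqrt{nK}\,\xi_n\ge\tau_n\big\{\tfrac12\zeta(u^0)_+^2-C\eta-o(1)\big\}.$$

Let $n\to\infty$, then $\eta\to0$, and take the supremum over $u^0$ and $j$. We obtain $\liminf\tau_n^{-1}\log(n^\Lambda W_n)\ge\Gamma(\zeta)$ along the subsequence. This proves (8).

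The function $\Gamma$ is continuous, so the limit points of $\Gamma(\zeta_n)$ form the interval $\Gamma(\mathcal K)$. Its minimum is $\Gamma(0)=m-1$. By the Cauchy–Schwarz inequality, $\max_{\mathcal K}\Phi_j=\sigma_j^2/2$. Theorem 2 follows.

**Step 3: proof of Theorem 3.** Completing the square for $x>0$, and integrating over $t\le(1+x^2)^{-1}$ for $x\le0$, shows that

$$\log\phi(x)=\lambda x_+^2/4+O(\log(2+|x|)).$$

The measure $\mu$ is carried by $S_m$ and charges every neighbourhood of its points. Arguing along convergent subsequences of $\zeta_n$, we get

$$\log A_m(\xi_n)=(\lambda\Phi_m(\zeta_n)+o(1))\tau_n.\tag{B.2}$$

By (B.1), (B.2) and Lemma 1(2), for $j<m$,

$$\frac{|A_j(\xi_n)|(\log n)^{j-1}}{A_m(\xi_n)(\log n)^{m-1}}\le(\log n)^{\lambda d_j-(m-j)+o(1)}.$$

With Theorem 1 this proves part (1). By (8) and (B.2),

$$\mathcal E_n/\tau_n=\max_{1\le j\le m}\{\lambda(\Phi_j-\Phi_m)(\zeta_n)-(m-j)\}+o(1).$$

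Part (2) now follows from Lemma 1(2).

For part (3), the sequences $\|\xi_n\|$ and $N(\xi_n)$ are bounded in probability. By (A.2) and (A.5), so are all $A_j(\xi_n)$ and $1/A_m(\xi_n)$. Lemma 2 then gives $\mathcal E_n\to0$ in probability. By (A.5) and Lemma 1(1), both $\mathcal E_n$ and $\log A_m(\xi_n)$ are uniformly integrable. Since $A_m$ is continuous on $C(U)$, taking expectations in (9) completes the proof. □

## Appendix C: Proof of Theorem 4

Put $w(n)=n^{-\Lambda}(\log n)^{m-1}$. The event in question is

$$\{W_n\ge w(n)e^{\psi_n}\text{ infinitely often}\}.$$

It is invariant under finite permutations of the data, so by the Hewitt–Savage law it has probability $0$ or $1$. Steps 1–4 prove case (b). Step 5 reduces case (a) to it.

**Step 1: mixtures over cells.** Call $A\subseteq\{\epsilon<h^2\le2\epsilon\}$ an *$\epsilon$-cell* if $\Pi(A)>0$ and its Hellinger diameter is at most $\sqrt\epsilon/2$. Necessarily $\epsilon<2$. Put

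$$M_n=\frac1{\Pi(A)}\int_A\prod_{t\le n}\frac{p_\theta}{p^*}(Z_t)\,\Pi(d\theta).$$

Then $M_{n+1}=M_n\,\bar p_n(Z_{n+1})/p^*(Z_{n+1})$, where $\bar p_n$ is a mixture of densities in $A$. The squared Hellinger distance is convex, so $\bar p_n$ is within $\sqrt\epsilon/2$ of each member of $A$. It is therefore at distance at least $\sqrt\epsilon/2$ from $p^*$. Following Walker's square root argument [16], we obtain

$$E^*[\sqrt{M_{n+1}}\mid Z^n]\le e^{-\epsilon/8}\sqrt{M_n}.\tag{C.1}$$

If $A\subseteq\Theta_1$, then $M_n$ is a martingale of mean one, and Jensen's inequality gives

$$E^*[M_{n+1}^{1+\alpha}\mid Z^n]\le(1+2B\epsilon)M_n^{1+\alpha}.\tag{C.2}$$

**Lemma 3:** Let $A\subseteq\Theta_1$ be an $\epsilon$-cell, and let $T=\inf\{n:M_n\ge y\}$. There are $c_1,y_0>0$, depending only on $\alpha$ and $B$, such that for $y\ge y_0$,

$$P^*\Big\{\frac{\alpha\log y}{4B\epsilon}<T\le\frac{8\log y}\epsilon\Big\}\ge\frac{c_1}y.$$

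(Proof) The process $M_n$ enters $[x,2x)$ with probability at most $1/x$. Given the first entrance, (C.1) bounds by $\sqrt2e^{-i\epsilon/8}$ the probability that it is at least $x$ after $i$ further steps. So its expected number of visits to $[x,2x)$ is at most $C/(x\epsilon)$. Summing over $x=2^{-l}y$, $l\ge1$, gives

$$E^*\sum_{n<T}M_n^{1+\alpha}\le Cy^\alpha/\epsilon.$$

By (C.2), $E^*M_{T\wedge n}^{1+\alpha}\le Cy^\alpha$ for all $n$. The stopped martingale is therefore uniformly integrable. Also $M_n\to0$ a.s. by (C.1). Hölder's inequality now gives

$$1=E^*[M_T;T<\infty]\le(Cy^\alpha)^{1/(1+\alpha)}P^*\{T<\infty\}^{\alpha/(1+\alpha)}.$$

Hence $P^*\{T<\infty\}\ge c_0/y$.

By (C.2) and Doob's inequality, $P^*\{T\le\alpha\log y/(4B\epsilon)\}\le y^{-1-\alpha/2}$. By (C.1) and the maximal inequality for supermartingales, $P^*\{8\log y/\epsilon<T<\infty\}\le y^{-3/2}$. Both are $o(1/y)$. □

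**Step 2: the convergent case.** Replace $\psi_n$ by $\min(\psi_n,2\tau_n)$ for large $n$. This preserves convergence and enlarges the event. Write $V(\epsilon)=\Pi\{h^2\le\epsilon\}$. Condition 2(1) gives

$$V(t/N)\le Ct^\Lambda w(N)\quad(1\le t\le\sqrt N),\qquad V(t/N)\le Ct^{\Lambda+1}w(N)\quad(t\ge1).$$

Let $N=2^j$ be large and put $x=\psi_N$. Split $W_n=W_n'+W_n''$ into the integrals over $\{h^2\le16x/N\}$ and its complement. Both $W_n'$ and $\sqrt{W_n''}$ are nonnegative supermartingales. If $W_n\ge w(n)e^{\psi_n}$ for some $n\in[N,2N]$, then $W_n'$ or $W_n''$ is at least $y=c_0w(N)e^x$.

The first possibility has probability at most $V(16x/N)/y\le Cx^\Lambda e^{-x}$. For the second, split the complement into cells with $\epsilon=2^i\cdot16x/N$, $i\ge0$. Subadditivity of the square root and (C.1) give

$$E^*\sqrt{W_N''}\le C\sqrt{w(N)}\sum_{i\ge0}(2^ix)^{(\Lambda+1)/2}e^{-2^{i+1}x}\le C\sqrt{w(N)}\,e^{-x}.$$

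So the second possibility has probability at most $Ce^{-3x/2}$. By Cauchy condensation of (10), these bounds are summable in $j$. The Borel–Cantelli lemma gives probability $0$.

**Step 3: crossing events in the divergent case.** We may replace $\psi_n$ by $\max(\psi_n,\tau_n/2)$, which shrinks the event. Divergence is preserved. Indeed, if the new sequence equals $\tau_N/2$ for infinitely many $N$, the partial sums up to those $N$ are at least $c_0\sqrt{\log N}$.

By Condition 2(1) and (3), there is a power of two, $D$, such that $\Theta_1\cap\{\epsilon/D<h^2\le\epsilon\}$ has prior mass at least $c_0V(\epsilon)$ for all small $\epsilon$. By Condition 2(2), this set contains an $\epsilon'$-cell with $\epsilon'\in[\epsilon/D,\epsilon]$ and mass of the same order.

Put $\kappa_1=\alpha/(8B)$ and $\kappa_2=16D$. Fix an integer $R\ge\max(3,\kappa_2,\kappa_2/\kappa_1)$, and put $n_j=R^j$ and $t_j=\psi_{n_{j+1}}$. By condensation, $\sum_jt_j^\Lambda e^{-t_j}=\infty$. The indices with $t_j>2\log j$ contribute a finite sum. We discard them, together with finitely many initial indices. The remaining indices satisfy

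$$\tfrac12\log j\le t_j\le2\log j.$$

For each remaining $j$, choose an $\epsilon_j$-cell in $\Theta_1$ with $t_j/(Dn_j)\le\epsilon_j\le t_j/n_j$ and prior mass at least $c_0t_j^\Lambda w(n_j)$. Let $M^j$ be its martingale. Let $T_j$ be the first time at which $M^j$ reaches

$$y_j=C_1t_j^{-\Lambda}e^{t_j},$$

and put $G_j=\{\kappa_1n_j<T_j\le\kappa_2n_j\}$. If the constant $C_1$ is large enough, $G_j$ implies $W_n\ge w(n)e^{\psi_n}$ at $n=T_j$. Since $\log y_j\sim t_j$, Lemma 3 and the maximal inequality give

$$c_1/y_j\le P^*(G_j)\le1/y_j,\qquad\sum_j1/y_j=\infty.\tag{C.3}$$

**Step 4: correlations.** Let $i<j$, and put $N=\lfloor\kappa_2n_i\rfloor\le\kappa_1n_j$. The event $G_i$ depends only on $Z^N$. Write $M=M_N^j$ and $\beta=E^*[M;G_i]\le1$. The conditional maximal inequality gives

$$P^*(G_i\cap G_j)\le\beta/y_j.$$

By Jensen's inequality and (C.2),

$$E^*M\log M\le\alpha^{-1}\log E^*M^{1+\alpha}\le CR^{i-j}t_j\le\eta\log y_i,\qquad\eta=C(j-i)R^{i-j}.$$

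The function $x\log x-x+1$ is nonnegative and convex. Restricting its expectation to $G_i$ and using (C.3), we get

$$E^*M\log M\ge\beta\{\log(\beta y_i)-1\}.$$

Suppose that $\beta y_i\ge e^2$. The last two displays give

$$\beta\log(\beta y_i)\le2\eta\{\log(\beta y_i)+\log(1/\beta)\},$$

so $\beta\le2\eta(1+\log(1/\beta))\le2\eta/\beta$. In all cases, therefore, $\beta\le e^2/y_i+\sqrt{2\eta}$.

The numbers $\sqrt\eta$ are summable over $j-i\ge1$. With $\Sigma_l=\sum_{j\le l}1/y_j$, it follows that

$$\sum_{i,j\le l}P^*(G_i\cap G_j)\le C(\Sigma_l^2+\Sigma_l).$$

The Kochen–Stone lemma [17] states that, when $\sum_jP^*(G_j)=\infty$,

$$P^*\{G_j\text{ infinitely often}\}\ge\limsup_l\frac{(\sum_{j\le l}P^*(G_j))^2}{\sum_{i,j\le l}P^*(G_i\cap G_j)}.$$

The right side is positive by (C.3). The zero–one law completes case (b).

**Step 5: general losses.** Assume (a). After rescaling the loss we may take $\lambda=1$, so that $E^*s^2=2$ on $S_0$. We construct a correctly specified model whose mixture tracks $W_n$ almost surely.

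On the cubes, let $\tilde s$ be $\tanh(\sqrt Ks)/\sqrt K$ minus its expectation, with $\tilde s=s$ on $S_0$. The map $(\rho,x)\mapsto\tanh(\rho x)/\rho$ is 1-Lipschitz in $x$, and is $\gamma$-Hölder in $\rho\ge0$ with constant $C|x|^{1+\gamma}$. Hence $\tilde s$ satisfies (2), possibly with a smaller exponent, and $\|\tilde s-s\|_{L^2}\le CK^{\gamma/2}$. Define densities $p_u$ by

$$p_u/p^*=\exp\{\sqrt K\,\tilde s-\tilde K\},\qquad\tilde K=\log E^*e^{\sqrt K\tilde s}.$$

We have $|\sqrt K\tilde s|\le2$. By (2) and (A.6), $E^*s^2=2+O(K^\delta)$. Taylor's formula therefore gives, uniformly as $K\to0$,

$$\tilde K=K(1+O(K^\delta)),\qquad\big\|\sqrt{p_u/p^*}-1-\tfrac12\sqrt K\,s\big\|_{L^2}=O(K^{1/2+\delta}).\tag{C.4}$$

Restrict $\Pi_U$ to $U'=\{K\le\kappa\}$, with $\kappa$ small, and normalize it. The model $\{p_u:u\in U'\}$ satisfies the three parts of Condition 2.

- By (C.4), $h^2\sim K/2$ as $K\to0$. Part (1) follows from (A.4) and Karamata's Tauberian theorem.
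- On $\{\epsilon<h^2\le2\epsilon\}$, the functions $(\sqrt{p_u/p^*}-1)/\sqrt\epsilon$ lie within $1/8$ of the compact subset $\{\rho\,s(\cdot,u):0\le\rho\le2,\ u\in U\}$ of $L^2$. Covering that set by balls of radius $1/8$ gives part (2).
- The ratios $p_u/p^*$ are uniformly bounded. So part (3) holds with $\alpha=1$ and $\Theta_1=U'$.

Let $\tilde\xi_n$ be the empirical process of $\tilde s$. Up to the normalizing constant, the mixture likelihood ratio of this model is

$$\tilde W_n=\int_{U'}\exp\{-n\tilde K+\sqrt{nK}\,\tilde\xi_n\}\,d\Pi_U.$$

We have $\tilde\xi_n=\xi_n$ on $S_0$. By (A.6), (C.4) and Lemma 1(3), the exponents in $\tilde W_n$ and $W_n$ almost surely differ by $o(1)$, uniformly on $\{nK\le\log^2n\}$. Elsewhere both integrands are at most $\exp\{-\frac14\log^2n+O(\tau_n)\}$, which is negligible by (A.5). Thus $\tilde W_n/W_n\to1$ a.s.

Adding a constant to $\psi_n$ does not affect the convergence of (10). Case (a) therefore follows from case (b). □

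## Appendix D: Verification of the Examples

**Example 1.** The argument is Watanabe's [5]. We use Hironaka's theorem in its simultaneous form [5, Chapter 2]. Over a neighbourhood of $\Theta$ it provides a proper analytic map $g$ from a manifold, which is an isomorphism outside null analytic sets. Around each point there are coordinates in which $K\circ g$, $\pi_1\circ g$, all $\varphi_i\circ g$ and the Jacobian of $g$ are monomials times nonvanishing analytic functions.

Cover the compact closure of $g^{-1}\{\varphi_1>0,\dots,\varphi_l>0\}$ by finitely many small boxes centred in such coordinates. Choose a smooth partition of unity, each member of which is positive at the centre of its box. The signs of the $\varphi_i\circ g$ are constant on each open orthant of a box. Keep the orthants on which all are positive, and rescale their closures to $[0,1]^k$. This gives Condition 1(1) and (2).

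On such a cube, $\|\ell(\cdot,g(u))\|_{L^2}\le Cu^{q/2}$. So every Taylor coefficient of degree less than $q_i/2$ in some $u_i$ vanishes, and

$$\ell(z,g(u))=u^{\lceil q/2\rceil}f(z,u).$$

For small boxes, the power series of $f$ converges absolutely in $L^p$ on a larger box. The $C^1$ norm of $f(Z,\cdot)$ is then in $L^p$. Hence

$$s=\sqrt K-c^{-1/2}u^{\lceil q/2\rceil-q/2}f$$

has its $\frac12$-Hölder norm in $L^p$. It is centred where $K>0$, and so everywhere by continuity. This gives Condition 1(3).

**Example 2.** Split a small box centred at $\theta^*$ into $2k$ pyramids. Write each as $w=u_1\omega(u_2,\dots,u_k)$, where $\omega$ parametrizes a face affinely. Let $U_0$ be the closure of the rest of $\Theta$. Then $q=(2,0,\dots,0)$, $r=(k,1,\dots,1)$, and $b$ is a constant multiple of $\pi\circ g$.

Put $R(z,w)=(\ell-w^T\dot\ell)/|w|$. On the shell $\epsilon\le|w|\le2\epsilon$, the function $R$ has a Lipschitz constant of $L^2$ norm $O(1/\epsilon)$. A net of mesh $\eta\epsilon$ has $O(\eta^{-k})$ points, so

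$$E^*\sup_{\epsilon\le|w|\le2\epsilon}R^2\le C(\eta^{-k}\epsilon^{2a}+\eta^2).$$

Take $\eta=\epsilon^{2a/(k+2)}$ and sum over dyadic shells. This gives $E^*\sup_{0<|w|\le\epsilon}R^2\le C\epsilon^\delta$. In particular, $\ell/u_1=\omega^T\dot\ell+|\omega|R$ almost surely extends continuously to $u_1=0$, and it has an $L^p$ envelope. Similarly,

$$c=K/u_1^2=\omega^TI^*\omega/(2\lambda)+O(u_1^a).$$

Consider a ball of small radius $\eta$ about $u$. If $u_1\le\eta^{1/3}$, these estimates bound the oscillation of $c$, and the $L^2$ norm of the oscillation of $\ell/u_1$, by a power of $\eta$. If $u_1>\eta^{1/3}$, the same follows from their Lipschitz constants, which are $O(\eta^{-2/3})$. So $c$ is Hölder, and $s=\sqrt K-(\ell/u_1)/\sqrt c$ satisfies (2). On $U_0$, (2) follows directly from the Lipschitz assumption.

**Example 3 at $\lambda=1$.** Write $(G_n,H_n)=n^{-1/2}\sum_tZ_t$. By the Kolmogorov–Erdős test [13], almost surely

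$$H_n\ge\sqrt{2\tau_n+3\log\tau_n}\quad\text{for infinitely many }n.$$

The sequence $(G_n)$ is independent of $(H_n)$, and each $G_n$ is standard normal. Conditioning on $(H_n)$ and applying Fatou's lemma, we see that with positive probability $G_n\in[0,1]$ at infinitely many of these times. By the Hewitt–Savage law, this probability is one.

At such a time, restrict the integral $W_n$ to

$$1-1/H_n\le\theta_2\le1,\qquad|\sqrt n\,\theta_1\theta_2-H_n|\le1.$$

For large $n$ this set has prior mass at least $2/(\sqrt nH_n)$. On it $e(\theta_2)^T(G_n,H_n)\ge H_n-2/H_n$, so the log likelihood ratio is at least $H_n^2/2-C$. Hence

$$\sqrt n\,W_n\ge c_0e^{H_n^2/2}/H_n\ge c_0\,\tau_n\log n.$$

On the other hand, $A_2(\xi_n)$ is a constant multiple of $\phi(\sqrt2G_n)$, which is bounded at these times. Therefore, almost surely, $\mathcal E_n\ge\log\log\log n-C$ for infinitely many $n$. □
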